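# Counting Experiments for Causal Identification in Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many experiments are needed to identify the causal effects between all pairs of time points up to a horizon $T$. The setting is a periodic causal graph with latent confounders, in which only some variables can be randomized. We show that whenever the task is possible, the number of experiments grows at one of exactly six rates: $1$, $\log T$, $T^{1/2}$, $T^{2/3}$, $T$ or $T^2$. The rate can be computed from the graph, and an explicit design attains it. All six rates occur for the effect of one treatment on one outcome, given one baseline covariate. Without the covariate, only the rates $1$ and $T$ occur.

## 1. Introduction

A periodic causal graph describes a system whose causal structure repeats at every time step, while its mechanisms may change. Jahn, Karnik and Schulman (2025) showed that a bounded segment of such a graph determines whether an effect is identifiable at every time lag from observational data. When the answer is negative, the remedy is to experiment. An experiment on a time series is a schedule that says which variables are randomized at which times. One schedule may not suffice, because a randomization that removes the confounding of one effect can overwrite a mechanism on which another effect depends.

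For finite graphs, identification from a given list of experiments was characterized by Lee et al. (2019) and, under positivity, by Kivva et al. (2022). Akbari et al. (2022) showed that finding a cheapest list for one effect is NP-hard, and Maringgele and Etesami (2026) study design for partial identification. Closest to our question are Kandasamy et al. (2019), who minimize the number of interventions that identify every effect in a finite graph. Logarithmic bounds are known for causal discovery (Eberhardt et al., 2005) and for learning networks with bounded degrees and bounded confounded components (Acharya et al., 2018). For time series, Blondel et al. (2016) study identification and transport in dynamic networks, and Guo and Liang (2026) optimize treatment sequences for estimation from a single unit. To our knowledge, the following questions have not been considered.

1. There are about $T^2/2$ pairs of a treatment time and an outcome time up to the horizon $T$. How does the number of experiments needed for all of them grow with $T$?
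2. Can one tell from the graph whether a fixed number of schedules suffices for all horizons and, if not, which design to use?

We answer both. Our result covers *two-time queries*, which include the effect $P(Y_t\mid \operatorname{do} X_s)$ of a point treatment and the effect $P(Y_t\mid \operatorname{do} X_s,\dots,X_{t-1})$ of a sustained one. They also include $P(Z_s,Y_t\mid \operatorname{do} X_s)$, which describes how an effect varies with a baseline covariate $Z_s$.

**Theorem 1.** *Fix a periodic causal graph, a set of manipulable rows and a two-time query. Let $N(T)$ be the least number of experiments that identify the query for all $0\le s<t\le T$.*

1. *Either $N(T)=\infty$ for all large $T$, or $N(T)=\Theta(f(T))$, where $f(T)$ is one of*
$$1,\qquad \log T,\qquad T^{1/2},\qquad T^{2/3},\qquad T,\qquad T^2 .$$
*An algorithm decides which case holds.*
2. *All six rates occur for the query $P(Z_s,Y_t\mid \operatorname{do} X_s)$.*
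3. *For the query $P(Y_t\mid \operatorname{do} X_s)$, the rates that occur are $1$ and $T$.*

The implied constants depend on the graph and the query. If no row is manipulable, then $N(T)$ is $1$ or $\infty$, and we are back at the observational question of Jahn et al. Section 2 gives the definitions. Section 3 states the criterion that determines the rate, and Section 4 contains the proofs.

## 2. Preliminaries

We use the graphs of Jahn et al. (2025). Bold letters denote sets of vertices.

**Definition 2 (periodic causal graph).** A periodic causal graph $\mathcal G$ of width $w$ and latency $L$ is an acyclic directed mixed graph with one vertex for each of $w$ *rows* and each *layer* $u\in\mathbb N$. Its edges are invariant under time shifts and join layers at most $L$ apart. No directed edge points to an earlier layer.

We write $\mathbf V$ for the vertex set, $X_u$ for the vertex of row $X$ in layer $u$, and $\mathcal G[0,T]$ for the subgraph on layers $0,\dots,T$. The set $\mathbf F_{+\Delta}$ is $\mathbf F$ moved $\Delta$ layers forward. *Siblings* are vertices joined by a bidirected edge. A set is *C-connected* if the bidirected edges inside it connect it, and the *C-components* of a set are its maximal C-connected subsets. Every vertex is its own ancestor.

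A causal model has one independent latent variable for each bidirected edge, finite-valued observed variables, and a strictly positive observational distribution. Mechanisms at different times are unrelated.

**Definition 3 (two-time query).** A two-time query is a family of effects $P(\mathbf Y_{s,t}\mid \operatorname{do}\mathbf X_{s,t})$, $0\le s<t$, where $\mathbf Y_{s,t}$ is nonempty and disjoint from $\mathbf X_{s,t}$. Each of the two sets consists of a fixed set of rows in layer $s$, a fixed set of rows in every layer strictly between $s$ and $t$, and a fixed set of rows in layer $t$.

**Definition 4 (experiment).** Some rows are declared *manipulable*, and $\mathbf W$ denotes the vertices of the other rows. An experiment is a set $\mathbf R\subseteq\mathbf V\setminus\mathbf W$. At horizon $T$, it reveals the joint distribution of the variables of $\mathcal G[0,T]$ under $\operatorname{do}(\mathbf R=\mathbf r)$, for every $\mathbf r$. An effect is *identifiable* from a list of experiments if any two models that agree on the revealed distributions agree on the effect.

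Passive observation is the experiment $\mathbf R=\emptyset$, and it counts towards $N(T)$.

**Definition 5 (target, hedge).** The *targets* of $P(\mathbf Y\mid\operatorname{do}\mathbf X)$ are the C-components of the set of ancestors of $\mathbf Y$ in the graph with $\mathbf X$ deleted. A *hedge* for a set $\mathbf S$ is a C-connected set $\mathbf F\supsetneq\mathbf S$ in which every vertex has a directed path to $\mathbf S$ inside $\mathbf F$. An experiment *serves* $\mathbf S$ if it is disjoint from $\mathbf S$ and meets every hedge for $\mathbf S$.

**Lemma 6 (Lee et al., 2019; Kivva et al., 2022).** *In a finite graph, an effect is identifiable from a list of experiments if and only if each of its targets is served by some experiment in the list.*

The theorem of Kivva et al. says that the factor belonging to each target must be identifiable from a single experiment. Lemma 6 combines this with the hedge criterion of Shpitser and Pearl (2006), in the form used by Akbari et al. (2022).

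Every hedge for a target meets $\mathbf X$. Otherwise it would be a larger C-connected set of ancestors of $\mathbf Y$ in the graph with $\mathbf X$ deleted. The empty set has no hedge.

Our second tool is a general form of the cutting argument of Jahn et al. Encode a finite list of vertex sets and marked layers in $\mathcal G[0,T]$ as a word with one letter per layer. Adjacency depends only on the rows and on a bounded difference of layers. Hence ancestry, C-connectivity, being a target and having a hedge can all be expressed in monadic second-order logic (MSO) on words, which allows quantification over positions and sets of positions.

**Lemma 7 (Büchi, 1960; Elgot, 1961).** *An MSO property of finite words defines a regular language, and an automaton for it can be computed. Consequently:*

1. *It is decidable whether some word has the property.*
2. *One can compute $p\ge1$ such that, for all words $x,y,z$, the word $xy^pz$ has the property if and only if $xy^{2p}z$ does.*

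For part 2, choose $p$ so that every $p$-th power in the transition monoid is idempotent. We call $p$ a *pumping constant*. Its multiples are pumping constants too.

## 3. Results

We first sort the targets into families of a simple shape. Cut time into an initial block, numbered $0$, followed by blocks $1,2,\dots$ of equal length. A pair $I=(i,j)$ with $1\le i<j$ is an *interval*, with *start* $i$ and *end* $j$. Suppose that every interval is assigned a vertex set $\mathbf S_I=\mathbf S_{ij}$, which is a target or is empty.

**Definition 8 (compatible).** For a finite set $\mathcal I$ of intervals, let
$$\mathbf U(\mathcal I)=\mathbf W\cup\bigcup_{J\in\mathcal I}\mathbf S_J .$$
An interval $I\in\mathcal I$ is *blocked in* $\mathcal I$ if $\mathbf S_I$ has a hedge inside $\mathbf U(\mathcal I)$. The set $\mathcal I$ is *compatible* if none of its intervals is blocked in it.

An experiment that serves all $\mathbf S_I$ with $I\in\mathcal I$ must avoid $\mathbf U(\mathcal I)$, so $\mathcal I$ is compatible. Conversely, if $\mathcal I$ is compatible, then $\mathbf V\setminus\mathbf U(\mathcal I)$ serves all these sets. Subsets of compatible sets are compatible.

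The number of experiments needed to serve all $\mathbf S_{ij}$ with $j\le m$ is therefore the least number of colors in a coloring of these intervals with compatible color classes. We denote this number by $\chi(m)$. A coloring formulation for finite graphs also appears in Kandasamy et al. (2019).

**Definition 9 (array).** The family $(\mathbf S_{ij})$ is an *array* if the following hold.

- **(A1)** All $\mathbf S_{ij}$ agree on block $0$. For $h\ge1$, the part of $\mathbf S_{ij}$ in block $h$, taken relative to the beginning of that block, depends only on which of
$$h<i,\qquad h=i,\qquad i<h<j,\qquad h=j,\qquad h>j$$
holds. It is empty in the last case.
- **(A2)** Whether $I$ is blocked in $\mathcal I$ does not change when a strictly increasing map is applied to all endpoints.

**Proposition 10.** *For every two-time query, one can compute finitely many arrays and a constant $q$ with the following properties.*

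1. *Every nonempty $\mathbf S_{ij}$ is a target for some pair $(s,t)$ with $t\le(j+2)q$.*
2. *Apart from finitely many sets, every target for a pair $(s,t)$ equals some $\mathbf S_{ij}$ with $j\le t$.*

The growth of $\chi$ is determined by a few test patterns.

**Definition 11 (cliques and chains).** The *clique* $\mathcal K(k)$ consists of all intervals on $k$ points. A *biclique* consists of all intervals from a set of starts to a set of ends, where every start precedes every end. The *chain* $\mathcal C(a,b,r)$ is a union of $r$ bicliques, each with $a$ starts and $b$ ends, and each lying strictly before the next.

By (A2), the compatibility of these patterns does not depend on where they are placed. A star stands for all values of a parameter. For example, $\mathcal C(*,1,*)$ is compatible if $\mathcal C(a,1,r)$ is compatible for all $a$ and $r$.

**Proposition 12.** *Consider an array and a line of the table below. If the condition holds, then $\chi(m)$ is at most a constant times the rate in that line. If it fails, then for large $m$, $\chi(m)$ is at least a positive constant times the rate in the next line. If line 6 fails, then $\chi(m)=\infty$ for $m\geq2$.*

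| Line | Condition: these patterns are compatible | Rate |
|---|---|---|
| 1 | $\mathcal K(*)$ | $1$ |
| 2 | $\mathcal C(*,*,*)$ | $\log m$ |
| 3 | $\mathcal C(*,*,1)$, and at least one of $\mathcal C(*,1,*)$ and $\mathcal C(1,*,*)$ | $m^{1/2}$ |
| 4 | $\mathcal C(*,*,1)$ and $\mathcal C(1,1,*)$ | $m^{2/3}$ |
| 5 | at least one of $\mathcal C(*,1,1)$ and $\mathcal C(1,*,1)$ | $m$ |
| 6 | $\mathcal C(1,1,1)$ | $m^2$ |

The first line that holds thus gives the exact order of $\chi(m)$.

> **Algorithm 1** (growth rate of $N(T)$).
>
> 1. If some target $\mathbf S$ has a hedge inside $\mathbf W\cup\mathbf S$, return $\infty$.
> 2. Compute the arrays of Proposition 10.
> 3. For each array, find the first line of the table that holds.
> 4. Return the largest of the resulting rates.

**Corollary 13.** *Algorithm 1 is effective and returns the growth rate of $N(T)$. If $N(T)$ is bounded, then one finite list of eventually periodic experiments works for all $T$.*

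This is part 1 of Theorem 1. Parts 2 and 3 are contained in the next two statements.

**Theorem 14.** *Each of the six rates occurs for $P(Z_s,Y_t\mid\operatorname{do}X_s)$ in a graph of width at most $10$ and latency $1$, in which no $Z_u$ is a descendant of row $X$. For the first five rates, row $X$ can be taken manipulable.*

The exception is necessary. If $X$ is manipulable, then the experiments $\{X_s\}$ give $N(T)\le T$.

**Theorem 15.** *Suppose that $N(T)$ is finite for all $T$.*

1. *For $P(Y_t\mid\operatorname{do}X_s)$, either $N(T)=\Theta(1)$ or $N(T)=\Theta(T)$. Both cases occur.*
2. *For $P(Y_t\mid\operatorname{do}X_s,\dots,X_{t-1})$, either $N(T)=\Theta(1)$ or $N(T)=\Omega(T)$.*

## 4. Proofs

### 4.1. Stretching targets to show Proposition 10

Let $p$ be a common pumping constant for three properties:

- the set $\mathbf S$ is a target for $(s,t)$;
- the vertices $v,v'$ lie in a common target for $(s,t)$;
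- the vertices $v,v'$ lie in a common C-component of the ancestors of a third marked vertex.

The last is needed only in Section 4.5. None of these properties depends on the number of layers after the last mark. Each is unaffected if a run of unmarked layers changes its length by a multiple of $p$, provided that the length is at least $p$ before and after the change. We call such a change *stretching*. Let $\omega$ be a pumping constant for the property "$\mathbf S$ has a hedge inside $\mathbf U$".

*Anchors.* Let $\mathbf S$ be a target, and choose a pair $(s,t)$ for it with $t$ minimal. Let $v$ be a vertex in the last layer of $\mathbf S$. If $2p$ unmarked layers followed $v$ before layer $t$, we could delete $p$ of them. This would keep $\mathbf S$ and decrease $t$. So $v$ lies between $0$ and $2p$ layers before $s$ or before $t$.

An *anchor* specifies a row, an offset in $\{0,\dots,2p\}$, and one of $s,t$. It selects a vertex $v$ for each pair $(s,t)$. Fix one of the finitely many anchors. Let $\mathbf S(s,t)$ be the target for $(s,t)$ that contains $v$, or the empty set if there is none.

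*Blocks.* Put $d=5\omega p$ and $q=5d$. Fix the residues of $s$ and $t$ modulo $q$. At most $4d+2<q$ residues are within cyclic distance $d$ of one of them, so we can choose $q_0\in[q,2q)$ with any other residue. Let block $0$ have length $q_0$ and all later blocks length $q$.

Then $s$ and $t$ are more than $d$ layers from the first layer of every block $h\geq1$. The vertex $v$ is more than $d-2p\geq3\omega p$ layers from it.

For $1\le i<j$, let $\mathbf S_{ij}=\mathbf S(s,t)$, where $s$ lies in block $i$ and $t$ in block $j$.

*Property (A1).* Mark a vertex $v'$ at a fixed position in block $h$, together with $s$, $t$ and $v$. Vary $h,i,j$ without changing their relative order, keeping $h=0$ or $h\geq1$ as the case may be. This changes the lengths of some unmarked runs by multiples of $q$.

Each such run either contains all of block $0$ or joins marks in different blocks. In the second case, one of its two marks is $s$, $t$ or $v$. In both cases its length is at least $p$. By stretching, the truth of $v'\in\mathbf S_{ij}$ is unchanged. Finally, no target extends beyond layer $t$.

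*Property (A2).* It suffices to consider the map $J\mapsto J^+$ that adds one to every endpoint $\ge h$, for some $h\ge1$. Indeed, two configurations with the same order of endpoints both arise by such maps from the configuration with endpoints $1,2,3,\dots$.

Let $e$ be the first layer of block $h$. Stretching, again with a marked vertex $v'$, gives three facts for every interval $J$.

- The sets $\mathbf S_J$ and $\mathbf S_{J^+}$ agree before layer $e+\omega p$.
- The part of $\mathbf S_{J^+}$ from layer $e+q$ on is the part of $\mathbf S_J$ from layer $e$ on, shifted by $q$.
- The set $\mathbf S_{J^+}$ has period $p$ on the layers $[e,e+q+\omega p)$. These layers are more than $p$ away from layer $0$ and from the marks $s,t,v$ of $J^+$.

So the word of $\mathbf S_J$ has the form $xy^\omega z$ with $|x|=e$ and $|y|=p$, and the word of $\mathbf S_{J^+}$ is $xy^{\omega+q/p}z$. The lengths of $x$ and $y$ do not depend on $J$, and $\mathbf W$ is the same in every layer. Hence the word of the pair $(\mathbf S_I,\mathbf U(\mathcal I))$ changes in the same way. Since $\omega$ divides $q/p$, the existence of a hedge is unaffected.

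*Remaining pairs.* Suppose that $t$ lies in block $j\geq2$, and that $s$ either lies in the same block or is a fixed layer of block $0$. There are finitely many such families, and each is indexed by $j$ alone. For each, put $\mathbf S_{ij}=\mathbf S(s,t)$ for all $i<j$. The proofs of (A1) and (A2) apply unchanged.

Only the finitely many pairs with $t$ in block $0$ or $1$ are left. A layer $t$ in block $j\geq1$ satisfies $j\le t\le(j+2)q$. Taking all anchors and all pairs of residues proves the proposition. ∎

### 4.2. Coloring intervals to show Proposition 12

**Upper bounds.** In each coloring below, every class is a subset of a pattern that is assumed compatible, up to an increasing map of the endpoints.

- *Line 1.* Use one color.
- *Line 2.* Color $(i,j)$ by the most significant binary digit in which $i$ and $j$ differ.
- *Line 3.* Split $\{1,\dots,m\}$ into groups of $\ell=\lceil m^{1/2}\rceil$ consecutive points. Color an interval between different groups by the group of its start. These $\lceil m/\ell\rceil$ classes are bicliques. Color an interval inside a group by $j\bmod\ell$ if $\mathcal C(*,1,*)$ is compatible, and by $i\bmod\ell$ otherwise. This takes $\ell$ further colors.
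- *Line 4.* Proceed as for line 3 with $\ell=\lceil m^{1/3}\rceil$, but color an interval inside a group by both residues. The total is at most $\lceil m/\ell\rceil+\ell^2$.
- *Line 5.* Color by the end if $\mathcal C(*,1,1)$ is compatible, and by the start otherwise.
- *Line 6.* Give each interval its own color.

If line 6 fails, then by (A2) every interval is blocked on its own, so $\chi(m)=\infty$. For the other lower bounds, fix a coloring with $c$ compatible classes.

**Failure of line 1.** We adapt the classical argument for shift graphs (Erdős and Hajnal, 1968). Suppose that the interval from the $g$-th to the $h$-th point is blocked in $\mathcal K(k)$.

Label each point by two sets: the colors of the intervals that start there, and the colors of those that end there. Put $n=2k(c+1)$. If $m\ge4^cn$, there are points $x_1<\dots<x_n$ with the same label. Among the $c+1$ nested intervals
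$$(x_{1+lk},\,x_{n-lk}),\qquad 0\le l\le c,$$
two belong to the same class $\mathcal I$. Call the inner one $I$ and the outer one $J$. Since the labels agree, every one of the $n$ points is both a start and an end in $\mathcal I$.

The interval $J$, including its endpoints, contains at least $k$ of the points on each side of $I$, and at least $k$ lie inside $I$. So we can choose $k$ of the points in $J$ such that $I$ joins the $g$-th to the $h$-th. Let $\mathcal K$ be the clique on them. By (A2), $I$ is blocked in $\mathcal K$.

Take $(i,j)\in\mathcal K$. By (A1), the set $\mathbf S_{ij}$ agrees

- on blocks $\le i$, with the set of any interval of $\mathcal I$ that starts at $i$;
- on block $j$, with the set of any interval of $\mathcal I$ that ends at $j$;
- on the blocks in between, with $\mathbf S_J$.

Thus $\mathbf U(\mathcal K)\subseteq\mathbf U(\mathcal I)$, and $I$ is blocked in $\mathcal I$. This contradiction shows that $m<4^c\cdot2k(c+1)$, so $c=\Omega(\log m)$.

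**Failure of lines 2 to 5.** A color class need not contain an incompatible chain in order to be incompatible. Call a subset $\mathcal J$ of a biclique *$(a,b)$-rich* if it contains an interval $(i,j)$ such that $\mathcal J$ has at least $a-1$ starts on each side of $i$ and at least $b-1$ ends on each side of $j$. We call this interval *central*.

**Lemma 16.** *If $\mathcal C(a,b,r)$ is incompatible, then so is every union $\mathcal J_1\cup\dots\cup\mathcal J_r$ of $(a,b)$-rich sets, each lying strictly before the next.*

*Proof.* If $\max(i,i')<\min(j,j')$, then
$$\mathbf S_{ij}\subseteq\mathbf S_{ij'}\cup\mathbf S_{i'j}.\tag{1}$$
Indeed, by (A1), $\mathbf S_{ij}$ agrees with $\mathbf S_{ij'}$ up to block $\max(i,i')$ and with $\mathbf S_{i'j}$ afterwards.

Suppose that a blocked interval of the chain joins the $g$-th start to the $h$-th end of the $l$-th biclique. In each of the $r$ rich sets, choose $a$ starts and $b$ ends such that the central interval joins the $g$-th start to the $h$-th end. These points span a copy $\mathcal C$ of the chain. By (A2), the central interval $I$ of $\mathcal J_l$ is blocked in $\mathcal C$. By (1),
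$$\mathbf U(\mathcal C)\subseteq\mathbf U(\mathcal J_1\cup\dots\cup\mathcal J_r).$$
Since $I$ belongs to the union, it is blocked there. ∎

Consider a subset $\mathcal J$ of a biclique with $\ell$ starts and $\ell$ ends.

- If $|\mathcal J|>4k\ell$, then $\mathcal J$ is $(k,k)$-rich. At most $4(k-1)\ell$ intervals use one of its first or last $k-1$ starts or ends.
- If $|\mathcal J|>4k^2$, then $\mathcal J$ has more than $2k$ starts or more than $2k$ ends. So it is $(k,1)$-rich or $(1,k)$-rich.

Place $\lfloor m/(2\ell)\rfloor$ such bicliques one after another in $\{1,\dots,m\}$. In each, the most frequent color occupies at least $\ell^2/c$ intervals. We choose $\ell$ so that these intervals form a rich set. Lemma 16 then bounds the number of bicliques that share a color and a type of richness.

| Incompatible patterns | Choice of $\ell$ | $\lfloor m/(2\ell)\rfloor$ | Conclusion |
|---|---|---|---|
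| $\mathcal C(k,k,k)$ | $4kc+1$ | $<kc$ | $m=O(c^2)$ |
| $\mathcal C(k,1,k)$ and $\mathcal C(1,k,k)$ | $\lfloor2k\sqrt c\rfloor+1$ | $<2kc$ | $m=O(c^{3/2})$ |
| $\mathcal C(k,k,1)$ | $4kc+1$ | $0$ | $m=O(c)$ |
| $\mathcal C(1,1,k)$ | $1$ | $<kc$ | $m=O(c)$ |
| $\mathcal C(k,1,1)$ and $\mathcal C(1,k,1)$ | $\lfloor2k\sqrt c\rfloor+1$ | $0$ | $m=O(c^{1/2})$ |

Increasing the parameters of an incompatible chain keeps it incompatible, so a single constant $k$ can be used throughout. Failure of line 2 gives the first row. Failure of line 3 gives the second or third row, failure of line 4 gives the third or fourth, and failure of line 5 gives the last. These are the required lower bounds on $c$. ∎

### 4.3. Combining arrays to show Corollary 13

If a target $\mathbf S$ has a hedge inside $\mathbf W\cup\mathbf S$, then no experiment serves it, and $N(T)=\infty$ for large $T$. Otherwise, every target $\mathbf S$ is served by $\mathbf V\setminus(\mathbf W\cup\mathbf S)$. Lemma 6 and Proposition 10 then give
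$$\max_{\text{arrays}}\chi(\lfloor T/q\rfloor-2)\ \le\ N(T)\ \le\ O(1)+\sum_{\text{arrays}}\chi(T).$$
By Proposition 12, both sides have the order returned by Algorithm 1.

Step 1 of the algorithm is decidable by Lemma 7. For step 3, represent a block by its first layer. A clique is determined by its set of points. A union of successive bicliques is determined by its sets of starts and ends: a start $i$ is joined to an end $j>i$ exactly when no end in $[i,j]$ precedes a start in $[i,j]$.

These descriptions are expressible in MSO. So are membership in $\mathbf S_{ij}$ and the restriction to one start, or one end, per biclique. Allowing bicliques of unequal sizes does not affect a starred condition, because such a union embeds in a chain. Hence the failure of each condition in the table is an MSO satisfiability problem, and Lemma 7 decides it.

Finally, suppose that $N(T)$ is bounded. Then all cliques are compatible in every array. Hedges are finite, so the single experiment $\mathbf V\setminus(\mathbf W\cup\bigcup_{i<j}\mathbf S_{ij})$ serves the whole array. It is eventually periodic by (A1). So are the experiments $\mathbf V\setminus(\mathbf W\cup\mathbf S)$ for the finitely many remaining targets. ∎

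### 4.4. Constructing examples to show Theorem 14

A graph without bidirected edges has no hedges, and so $N(T)=1$.

**The rate $\log T$.** Take four rows $X,Y,Z,B$, of which only $X$ is manipulable. For every $u$, include the edges
$$X_u\to B_u\to Y_u,\qquad B_u\to B_{u+1},\qquad B_u\leftrightarrow B_{u+1},$$
and make each of $Y_u,Z_u$ a sibling of both $X_u$ and $B_u$.

One target for $(s,t)$ is $\{B_0,\dots,B_t,Z_s,Y_t,X_t\}$. Its only hedge is obtained by adding $X_s$. The other targets are singletons $\{X_u\}$, which passive observation serves.

So for all $s<t$, some experiment must contain $X_s$ and omit $X_t$. The $T+1$ times must then have distinct membership patterns, which gives $N(T)\ge\log_2(T+1)$. Conversely, let the $l$-th experiment contain $X_u$ when the $l$-th binary digit of $u$ is $0$. This gives $N(T)\le\lceil\log_2(T+1)\rceil+1$.

**The polynomial rates.** Let $\mathcal G_0$ have the ten rows $X,Y,Z,A,B,E,G,H,K,M$ and the following edges for every $u$.

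| Part | Directed edges | Bidirected edges |
|---|---|---|
| Backbone | $B_u\to B_{u+1}$, $\ B_u\to Y_u$ | $B_u\leftrightarrow B_{u+1}$, $\ B_u\leftrightarrow X_u$, $\ B_u\leftrightarrow Y_u$, $\ B_u\leftrightarrow Z_u$ |
| Start and end marks | $A_u\to B_{u+1}$, $\ E_u\to B_u$ | $A_u\leftrightarrow Z_u$, $\ E_u\leftrightarrow Y_u$ |
| Parents of the treatment | $G_u\to X_u$ | $G_u\leftrightarrow G_{u+1}$, $\ G_u\leftrightarrow A_u$ |
| Mediators | $X_u\to M_u\to H_u\to B_{u+1}$, $\ M_u\to M_{u+1}$ | $M_u\leftrightarrow M_{u+1}$, $\ M_u\leftrightarrow E_u\leftrightarrow H_u$ |
| History of the covariate | $K_u\to K_{u+1}$, $\ K_u\to Z_{u+1}$ | $G_u\leftrightarrow K_u\leftrightarrow E_u$ |

Obtain $\mathcal G_1$ from $\mathcal G_0$ by adding the edges $M_u\to A_{u+1}$. Obtain $\mathcal G_2$ from $\mathcal G_1$ by adding the edges $G_u\leftrightarrow M_u$. The manipulable rows are $A$, $E$ and, unless stated otherwise, $X$.

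In all three graphs, the ancestors of $\{Z_s,Y_t\}$ are these two vertices together with
$$B_u,E_u\ \ (u\le t),\qquad A_u,G_u,H_u,M_u,X_u\ \ (u<t),\qquad K_u\ \ (u<s).$$
Deleting $X_s$ removes only $X_s$ and $G_s$ from this list. Hence one target is
$$\mathbf S_{st}=\{B_u:u\le t\}\cup\{X_u:u<t,\ u\ne s\}\cup\{Z_s,A_s,Y_t,E_t\}.$$

The other targets lie in the rows $A,E,G,H,K,M$. A hedge for one of them would contain $X_s$, and therefore its only sibling $B_s$. But all descendants of $B_s$ lie in rows $B$ and $Y$. So these targets have no hedges, and passive observation serves them.

**Lemma 17.** *An interval $(s,t)$ is blocked in $\mathcal I$ if and only if all of the following hold.*

- *(a) Row $X$ is not manipulable, or some $(s',t')\in\mathcal I$ has $s'\ne s$ and $t'>s$.*
- *(b) Some interval of $\mathcal I$ ends at a time $u$ with $s\le u<t$. In $\mathcal G_1$ and $\mathcal G_2$, it also suffices that some interval starts at a time $u$ with $s<u<t$.*
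- *(c) Some interval of $\mathcal I$ ends before $s$, or the graph is $\mathcal G_2$.*

*Proof.* Condition (a) says that $X_s\in\mathbf U(\mathcal I)$. Moreover, $A_u\in\mathbf U(\mathcal I)$ exactly when $u$ is a start, and $E_u\in\mathbf U(\mathcal I)$ exactly when $u$ is an end.

Let $\mathbf F\subseteq\mathbf U(\mathcal I)$ be a hedge for $\mathbf S_{st}$. It consists of ancestors of $\{Z_s,Y_t\}$ and contains $X_s$, which gives (a).

The directed path in $\mathbf F$ from $X_s$ to $\mathbf S_{st}$ enters row $M$ at $M_s$. It leaves this row through some $H_u$ with $s\le u<t$ or, in $\mathcal G_1$ and $\mathcal G_2$, through some $A_u$ with $s<u<t$. In the first case $\mathbf F$ contains $E_u$, the only sibling of $H_u$. This gives (b).

A bidirected path in $\mathbf F$ from $M_s$ to $\mathbf S_{st}$ must leave the set $\{M_u,H_u,E_u:u<t\}$. In $\mathcal G_0$ and $\mathcal G_1$, the only bidirected edges from this set to other ancestors are $E_u\leftrightarrow K_u$ with $u<s$. This gives (c).

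Conversely, assume (a), (b) and (c). Add the following vertices to $\mathbf S_{st}$:

- $X_s$ and $G_0,\dots,G_{t-1}$;
- $M_0,\dots,M_u,H_u,E_u$ if an end $u$ witnesses (b), and otherwise $M_0,\dots,M_{u-1},A_u$ for a start $u$ that witnesses (b);
- $E_r,K_r,\dots,K_{s-1}$ for an end $r<s$, unless the graph is $\mathcal G_2$.

The resulting set lies in $\mathbf U(\mathcal I)$. Inside it, $X_s$ and the added vertices of rows $A,E,H,M$ have directed paths to row $B$. Those of row $G$ point to row $X$, and those of row $K$ lead to $Z_s$.

The set is also C-connected. The vertex $X_s$ is attached to $B_s$, and row $G$ is attached to $A_s$. The added vertices of rows $A$ and $K$ are attached to row $G$. Row $M$ is attached through $K_r\leftrightarrow E_r\leftrightarrow M_r$, or through $G_0\leftrightarrow M_0$ in $\mathcal G_2$. Finally, $E_u$ and $H_u$, if added, are attached through $M_u$. So the set is a hedge. ∎

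Treat each layer as a block, with block $0$ empty. Then $(\mathbf S_{st})$ satisfies (A1) by inspection and (A2) by Lemma 17. Also, $N(T)$ differs from $\chi(T+1)$ by at most one. Proposition 12 now gives the following rates.

| Graph | Compatible, with the condition that fails | Incompatible | $N(T)$ |
|---|---|---|---|
| $\mathcal G_0$ | $\mathcal C(*,*,1)$: (c); $\ \mathcal C(*,1,*)$: (b) | $\mathcal C(1,2,3)$ | $\Theta(T^{1/2})$ |
| $\mathcal G_1$ | $\mathcal C(*,*,1)$: (c); $\ \mathcal C(1,1,*)$: (b) | $\mathcal C(1,2,3)$, $\mathcal C(2,1,3)$ | $\Theta(T^{2/3})$ |
| $\mathcal G_2$ | $\mathcal C(1,*,1)$: (a) | $\mathcal C(2,1,1)$ | $\Theta(T)$ |
| $\mathcal G_2$, with $X$ not manipulable | $\mathcal C(1,1,1)$: (b) | $\mathcal C(1,2,1)$, $\mathcal C(2,1,1)$ | $\Theta(T^2)$ |

In each incompatible chain, the longer interval of the middle (or only) biclique is blocked. This proves Theorem 14. ∎

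### 4.5. Comparing targets to show Theorem 15

Take an array from Section 4.1. If all cliques are compatible, its rate is $1$. So assume that $\mathcal K(k)$ is incompatible. For both queries we show that line 4 fails, which gives $\chi(m)=\Omega(m)$. For point treatments we also show that $\chi(m)=O(m)$.

Suppose first that $\mathbf S_{ij}$ depends on only one index. There are then at most $m$ different sets, so $\chi(m)\le m$. Place the clique on the points $2,4,\dots,2k$. Replace every $(i,j)$ by $(i,i+1)$ if the sets depend only on $i$, and by $(j-1,j)$ otherwise. This leaves the sets unchanged and produces an incompatible chain $\mathcal C(1,1,k-1)$. So line 4 fails.

From now on, suppose that $\mathbf S_{ij}$ depends on both indices. Then $s$ lies in block $i$ and $t$ in block $j$. In (A1), the part for $i<h<j$ or the part for $h=j$ is nonempty. So there is a vertex $v_j$ in block $j-1$ or $j$ that belongs to $\mathbf S_{ij}$ for all $i\le j-2$.

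**Point treatments.** Let $\mathbf C_j$ be the C-component of $v_j$ among all ancestors of $Y_t$. For $i\le j-2$, it contains $\mathbf S_{ij}$ and all its hedges. We claim that
$$\mathbf C_j\text{ and }\mathbf S_{ij}\text{ agree on the blocks after block } i.\tag{2}$$

Let $v'\in\mathbf C_j$ lie in such a block, and mark $v'$, $v_j$ and $Y_t$. By stretching, shorten the initial unmarked run to fewer than $2p$ layers. The two shifted vertices are still joined by a bidirected path of ancestors of the shifted outcome.

Move this path forward again. It joins $v'$ to $v_j$ and reaches fewer than $2p$ layers before block $i+1$, so it stays after layer $s$. Its vertices therefore remain ancestors of $Y_t$ when $X_s$ is deleted. This proves (2).

For the upper bound, consider intervals with a common start $i$. By (A2), we may assume that their ends are at least $i+2$. Suppose that $(i,j)$ is blocked among them by a hedge $\mathbf F$. After block $i$, the hedge lies in $\mathbf S_{ij}$ by (2). Up to block $i$, the sets of all these intervals agree. Hence $\mathbf F\subseteq\mathbf W\cup\mathbf S_{ij}$, which contradicts the finiteness of $N(T)$. So $\mathcal C(1,*,1)$ is compatible, and $\chi(m)=O(m)$.

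For the lower bound, spread out the incompatible clique to find $i\le j-2$ such that $\mathbf S_{ij}$ has a hedge $\mathbf F$. Put $i'=i+3$ and $j'=j+3$. Shifting forward by $3q$ preserves paths and the anchor, so it maps $\mathbf S_{ij}$ into $\mathbf S_{i'j'}$. Hence $\mathbf F_{+3q}\cup\mathbf S_{i'j'}$ is a hedge for $\mathbf S_{i'j'}$. It is a proper superset because it contains $X_{s+3q}$.

The set $\mathbf F_{+3q}$ lies in $\mathbf C_{j'}$ and after block $1$. By (2), it lies in $\mathbf S_{1j'}$. Thus $(i',j')$ is blocked in $\{(1,j'),(i',j')\}$. So $\mathcal C(2,1,1)$ is incompatible, and line 4 fails.

The rate $1$ occurs when there are no bidirected edges. For the rate $T$, take two rows with $X$ manipulable and the edges
$$X_u\to Y_u\to Y_{u+1},\qquad X_u\leftrightarrow Y_u\leftrightarrow Y_{u+1}.$$
The only target for $(s,T)$ consists of all vertices of $\mathcal G[0,T]$ except $X_s$, and adding $X_s$ gives a hedge. Up to layer $T$, the only experiment that serves it is $\{X_s\}$. So $N(T)=T$.

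**Sustained treatments.** A later start deletes fewer vertices. Since the targets share $v_j$, we have
$$\mathbf S_{ij}\subseteq\mathbf S_{i'j}\qquad\text{for } i\le i'\le j-2.\tag{3}$$
In particular, in (A1), the parts for $h=i$ and for $i<h<j$ are contained in the part for $h<i$.

Place the incompatible clique on $3,6,\dots,3k$, and let $(i,j)$ be blocked in it by a hedge $\mathbf F$. Let $\mathcal C=\{(3l-2,3l):1\le l\le k\}$. By (3), $\mathbf F\subseteq\mathbf U(\mathcal C)$.

If $\mathbf F\not\subseteq\mathbf S_{j-2,j}$, then $\mathbf F\cup\mathbf S_{j-2,j}$ is a hedge for $\mathbf S_{j-2,j}$, so $\mathcal C$ is incompatible. Otherwise,
$$\mathbf F\subseteq\mathbf S_{j-2,j}\subseteq\mathbf S_{ij}\cup\mathbf S_{j+1,j+2},$$
so $\{(i,j),(j+1,j+2)\}$ is incompatible. In both cases a chain $\mathcal C(1,1,r)$ is incompatible, and line 4 fails.

Combining the arrays as in Section 4.3 completes the proof. ∎

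## 5. Discussion

The fractional exponents come from a trade-off between two kinds of experiment. One kind handles all long lags that start in a given period, and the other handles certain short lags in all periods at once. With periods of length $\ell$, the cost is $T/\ell+\ell$ or $T/\ell+\ell^2$. Proposition 12 shows that, for two-time queries, no other trade-off produces a new rate. We do not know the list of rates for queries with three or more free time points.

We have counted distinct schedules and have not considered sample sizes. Another natural cost is the total number of randomized variables, as in Akbari et al. (2022). Our reduction does not apply to that cost, because it randomizes every variable that the targets leave available. The constants that we obtain from automata can also be very large, and we make no claim that Algorithm 1 is efficient.

Finally, the lower bounds use the freedom of the mechanisms to change over time. If the mechanisms are time-invariant, an experiment at one time is informative about other times. Our upper bounds then remain valid, but the optimal rates may be smaller.
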